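# One Late Layer Norm Permits Exponentially Large Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziomek, Whittle and Osborne proved that one Layer Norm (LN), placed anywhere in an infinitely wide network, keeps the trained predictions bounded on the whole input space. Their bound involves the smallest eigenvalue of the Neural Tangent Kernel (NTK) Gram matrix, which can be arbitrarily small. We determine how large the predictions of such a ReLU network can be, given only $N$ examples with bounded inputs and targets. If the first LN comes after the first hidden layer and the input dimension is at least two, the worst case is exponential in $N$. A single target equal to one, with all others zero, can force predictions of size $e^{cN}$ on an unbounded region. We prove a matching upper bound $e^{CN}$ that needs no separation between inputs. The cause is the shape of the NTK's cusp on the diagonal, which defines a norm at each input. For a general class of kernels, worst-case growth is exponential exactly when one of these norms is non-Euclidean, and is at most linear otherwise. Moving one LN by one layer crosses this divide.

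## 1 Introduction

A bound on a network's output far from its training data is useful as a safety guarantee only if it is of reasonable size. If every training target lies in $[-1,1]$, one would like the predictions to stay within a moderate multiple of that range.

Ziomek, Whittle and Osborne [1] obtained a bound of this kind from Neural Tangent Kernel (NTK) theory [3, 4]. They showed that one Layer Norm (LN) [2], in any position, makes the NTK of a fully-connected network bounded. For $N$ targets in $[-1,1]$, they deduced that the mean trained prediction $f$ satisfies
$$\sup_x |f(x)|\le N\sqrt{C/\lambda_{\min}},\tag{1}$$
where $\lambda_{\min}$ is the smallest eigenvalue of the Gram matrix. In their toy and protein experiments, the position of the LN made little difference.

Bound (1) degenerates whenever two training inputs approach each other. It is natural to hope that this is an artefact of the proof, and that one LN anywhere guarantees a bound polynomial in $N$ alone. We show that it does not. Call the LN *late* if the first hidden layer is not normalised. For ReLU and its leaky variants, at any depth, our contributions are as follows.

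- Theorem 3 shows that a late LN allows predictions of size $e^{cN}$ in every input dimension $d\ge2$. The inputs can lie in any given ball, and the large predictions can be placed around any given point or direction at infinity. In particular, (1) must retain a positive power of $1/\lambda_{\min}$.
- Theorem 4 gives the matching upper bound $e^{CN}$ for every placement, with no dependence on $\lambda_{\min}$.
- Theorem 5 identifies the exact cause of exponential growth within a general class of kernels. The cause is absent when the first hidden layer is normalised.

## 2 Preliminaries and Problem Setting

The training inputs $X=\{x_1,\dots,x_N\}$ are distinct points of a closed ball $\mathcal B\subset\mathbb R^d$, and the targets satisfy $|y_i|\le1$. Test points range over all of $\mathbb R^d$. As in [1], we consider an infinitely wide network trained to convergence on the squared loss. Its prediction, averaged over initialisation, is
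$$f(x)=\Theta(x,X)\,\Theta(X,X)^{-1}y=\sum_{i=1}^N w_i(x)\,y_i ,$$
where $\Theta$ is the NTK, written out in Appendix A. The worst-case size of a prediction is therefore
$$\Lambda_N=\sup_{X\subset\mathcal B,\ |X|=N}\ \sup_{x\in\mathbb R^d}\ \sum_{i=1}^N|w_i(x)| .$$

We write $\overline{\mathbb R}^d$ for $\mathbb R^d$ with one point at infinity added in each direction. A neighbourhood of such a point contains all sufficiently distant points of an open cone.

For a finitely supported signed measure $\mu=\sum_z\mu_z\delta_z$, put
$$\Theta\mu=\sum_z\mu_z\Theta(\cdot,z),\qquad \|\mu\|_\Theta^2=\sum_{y,z}\mu_y\mu_z\Theta(y,z),\qquad V(x,y)=\tfrac12\|\delta_x-\delta_y\|_\Theta^2 .$$
We write $H^t$ for the $L^2$ Sobolev space of order $t$ on $\mathbb R^d$, and set $\nu=(d+1)/2$. A norm is *Euclidean* if it comes from some inner product. Constants $c,C>0$ may depend on the kernel and on $\mathcal B$, but never on $N$ or the training set.

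## 3 Theoretical Results

We use the parametrisation of [1], with bias scale $\sigma_b>0$ in every layer, and make two assumptions.

**Assumption 1.** The activation is nonlinear and positively 1-homogeneous. This covers ReLU, Leaky ReLU and Parametric ReLU.

**Assumption 2.** The network has $L$ fully-connected hidden layers. At least one of them has an LN between its linear map and its activation. The first such layer has index $h_{\rm LN}\in\{1,\dots,L\}$.

Complete proofs are in the appendices.

### 3.1 The position of the Layer Norm sets the shape of the kernel's cusp

**Definition 1.** A bounded positive semi-definite kernel $\Theta$ on $\mathbb R^d$ is *conical* if it has the following properties.

- **(K1)** The map $(x,r,\omega)\mapsto\Theta(x,x+r\omega)$ is smooth on $\mathbb R^d\times[0,\infty)\times S^{d-1}$. Every $\partial_y^\alpha\Theta(x,y)$ extends continuously to $\{(x,y)\in\overline{\mathbb R}^d\times\mathbb R^d:x\ne y\}$.
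- **(K2)** For each $p\in\mathbb R^d$, the limit $\|v\|_p=\lim_{r\downarrow0}V(p,p+rv)/r$ is a norm whose unit sphere has positive curvature. We call it the *tangent norm* at $p$.
- **(K3)** For each ball there is $c>0$ such that $\|\mu\|_\Theta\ge c\|\mu\|_{H^{-\nu}}$ for all finitely supported $\mu$ in that ball.

The Laplace kernel $e^{-|x-y|}$ is the simplest example. By (K3), Gram matrices on distinct inputs are invertible.

**Proposition 2.** *Under Assumptions 1 and 2, the NTK is conical. Its tangent norm at $p$ is non-Euclidean if and only if $d\ge2$, $h_{\rm LN}\ge2$ and $p\neq0$.*

*Proof sketch.* Each hidden layer contributes one Euclidean norm to $\|\cdot\|_p$, which measures how quickly its pre-activation vector turns as the input moves. Before the first LN, the share of the bias in a pre-activation depends on $|x|$, so successive layers weight radial motion differently. A sum of non-proportional Euclidean norms is never Euclidean. After an LN the share is constant, and the contributions are proportional. ∎

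### 3.2 A late Layer Norm allows exponentially large predictions

Our main result is the following lower bound.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $d\ge2$ and $h_{\rm LN}\ge2$. Fix any ball $\mathcal B$ and any $x^\star\in\overline{\mathbb R}^d$. There are a neighbourhood $U$ of $x^\star$ and constants $c,\gamma>0$ with the following property. For every sufficiently large $N$, some training set of $N$ inputs in $\mathcal B$, with one target equal to $1$ and all others equal to $0$, has*
$$\inf_{x\in U}|f(x)|\ \ge\ \max\{e^{cN},\ \lambda_{\min}^{-\gamma}\}.$$

*Proof sketch.* Place inputs at $p$ and at $p+\varepsilon^ka_k$, where $\|a_k\|_p=1$, and give the innermost of the latter the target $1$. Seen from outside, the points inside a given scale act through a vector $S\in\mathbb R^3$. Fitting the target $0$ at the next point outwards replaces $S$, up to a small error, by
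$$\Big(I-\tfrac12\,(1,a_k)\,(1,\nabla\|a_k\|_p)^{\top}\Big)S .$$
For a Euclidean norm these matrices are orthogonal projections in suitable coordinates, so they cannot enlarge $S$. For other norms they are oblique. By alternating between two slowly moving directions, we carry $S$ around a loop and return it multiplied by a scalar. We compute the curvature of this transport and find that it vanishes identically only if the unit circle is an ellipse. Some finite sequence of directions therefore doubles $S$, and we repeat that sequence. ∎

The theorem gives $|f|\ge e^{cN/2}\lambda_{\min}^{-\gamma/2}$ on $U$. Hence (1) cannot be improved to $e^{o(N)}\lambda_{\min}^{-\gamma/2}$, nor to any polynomial in $N$ and $\log(1/\lambda_{\min})$. By linearity, whatever targets these inputs carry, changing the innermost target by $e^{-cN}$ moves every prediction in $U$ by at least $1$.

### 3.3 No placement is worse than exponential

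**Theorem 4.** *Every conical kernel satisfies $\Lambda_N\le e^{CN}$. In particular, this holds for every network satisfying Assumptions 1 and 2.*

*Proof sketch.* Add the training inputs one at a time, always taking the one farthest from those already added. The points added so far are then separated at the current scale. This gives the correction for the new point a bounded Lipschitz constant. Each step therefore multiplies the Lipschitz constant of the residual by at most a fixed factor. ∎

For a late LN and $d\ge2$, Theorems 3 and 4 together give $\log\Lambda_N\asymp N$.

### 3.4 Is the shape of the cusp the only cause?

Clustered inputs make the Gram matrix ill-conditioned for every architecture, so one might suspect that they always allow exponential growth. The next result shows that the tangent norm alone decides this.

**Theorem 5.** *Let $\Theta$ be conical. If $\|\cdot\|_p$ is non-Euclidean for some $p\in\mathcal B$, then $e^{cN}\le\Lambda_N\le e^{CN}$ for all large $N$. Otherwise $\Lambda_N\le CN$.*

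*Proof sketch.* The construction behind Theorem 3 uses only Definition 1. For the converse, we pair the interpolation residual with the weight $1/\|x-x_i\|_{x_i}$, following Mayboroda and Maz'ya [20]. When the tangent norm is Euclidean, the leading quadratic form is positive and controls $w_i^2$. ∎

By Proposition 2, the second case applies when $h_{\rm LN}=1$ or $d=1$. Both hypotheses of Theorem 3 are therefore needed.

The difference between the two cases cannot be seen from the function space. On a fixed ball, any two conical kernels have equivalent norms $\|\cdot\|_\Theta$, by (K3) and Lemma 8. For every training set in that ball, the Gram eigenvalues of an early-LN and a late-LN network thus agree up to constant factors.

The same divide occurs for classical kernels. Let $M$ be invertible and not a multiple of an orthogonal matrix. Then $e^{-|x-y|}$ and $e^{-|M(x-y)|}$ each have $\Lambda_N\le CN$. Their sum has tangent norm $|v|+|Mv|$, which is non-Euclidean by the argument in Appendix C, so its growth is exponential.

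## 4 Related Work

The closest work is [1], which proves (1). It also constructs LN networks that minimise the training loss and have arbitrarily large outputs, but those weights are chosen by hand. Theorem 3 concerns the predictor selected by training. Xu et al. [7] show that wide ReLU networks without normalisation extrapolate linearly. Ni et al. [8] study how an LN next to the activation affects approximation power, and Soleymani et al. [9] construct deep normalised networks with exponentially large Lipschitz constants. Our question is instead how trained predictions grow with the sample size.

ReLU NTKs are known to share their function space with the Laplace kernel [10, 11], and (K3) is a statement of this familiar type. For a ReLU NTK without LN, Hou et al. [12] show that $\lambda_{\min}$ is comparable to the separation of the inputs, and prove a logarithmic lower bound on the adversarial risk of the interpolant for random inputs. In approximation theory, $\sup_x\sum_i|w_i(x)|$ is the Lebesgue constant. For Sobolev kernels on quasi-uniform points it is $O(\sqrt N)$ [13], and for suitable kernels it is bounded on closed manifolds [14] and on intervals [15]. We know of no earlier exponential lower bound for a ReLU NTK, or of an earlier characterisation by the tangent norm.

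Our proofs borrow several ideas. That contractive projections characterise Euclidean norms goes back to Kakutani [16], although his theorem does not cover our one-parameter family. Moving a vector along a chain of nearby lines by alternating projections is used by Kopecká and Paszkiewicz [17]. Theorem 4 uses the Newton basis [18] in the farthest-point order employed in [19]. The inverse-distance weight in Theorem 5 comes from the work of Mayboroda and Maz'ya [20] on polyharmonic equations in odd dimensions.

## 5 Conclusions

One LN anywhere makes the predictions of an infinitely wide ReLU network bounded, but its position determines how large they can be. With a late LN and $d\ge2$, the best guarantee in terms of the sample size is exponential. Normalising the first hidden layer removes this behaviour.

These are worst-case statements about the infinite-width predictor at convergence. Our examples have exponentially small $\lambda_{\min}$, as (1) shows they must, so they do not conflict with the experiments of [1]. We have not estimated $c$ or $\gamma$, and both may be small. The best power of $\lambda_{\min}$ in (1) remains open.

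## References

[1] J. Ziomek, G. Whittle, M. A. Osborne. Just one layer norm guarantees stable extrapolation. NeurIPS, 2025. arXiv:2505.14512.

[2] J. L. Ba, J. R. Kiros, G. E. Hinton. Layer normalization. arXiv:1607.06450.

[3] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[4] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

[5] G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.

[6] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[7] K. Xu et al. How neural networks extrapolate: from feedforward to graph neural networks. ICLR, 2021.

[8] Y. Ni, Y. Guo, J. Luo, W. Wu, L. Huang. Activation-adjacent layer normalization: effects on approximation power. arXiv:2610.21527.

[9] A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization. arXiv:2611.08775.

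[10] L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.

[11] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[12] Y. Hou, J. Peng, Y. Yang. Adversarial robustness of NTK neural networks. arXiv:2604.25965.

[13] S. De Marchi, R. Schaback. Stability of kernel-based interpolation. Adv. Comput. Math. 32, 2010.

[14] T. Hangelbroek, F. J. Narcowich, J. D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. SIAM J. Math. Anal. 42, 2010.

[15] T. Ehring, M.-P. Vogel, B. Haasdonk. Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262.

[16] S. Kakutani. Some characterizations of Euclidean space. Japan. J. Math. 16, 1939.

[17] E. Kopecká, A. Paszkiewicz. Strange products of projections. Israel J. Math. 219, 2017.

[18] S. Müller, R. Schaback. A Newton basis for kernel spaces. J. Approx. Theory 161, 2009.

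[19] F. Schäfer, T. J. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. Multiscale Model. Simul. 19, 2021.

[20] S. Mayboroda, V. Maz'ya. Regularity of solutions to the polyharmonic equation in general domains. Invent. Math. 196, 2014.

[21] L. Hörmander. The Analysis of Linear Partial Differential Operators III. Springer, 1985.

## Appendix A. Parametrisation and Initialisation

A linear layer with $n$ inputs maps $z$ to $Wz/\sqrt n+\sigma_bb$, where $W$ and $b$ have independent standard Gaussian entries at initialisation. LN has no trainable parameters. After the variance normalisation of [1], Assumption 1 means that $\phi(z)=c_1z+c_2|z|$ with $c_1^2+c_2^2=1$ and $c_2\ne0$.

Put $\tau=2c_2^2/\pi\in(0,2/\pi]$. For standard Gaussians $z,z'$ with correlation $\cos\theta$, the arc-cosine formulas [6] give
$$\mathbb E[\phi(z)\phi(z')]=\kappa(\theta):=\cos\theta+\tau(\sin\theta-\theta\cos\theta),\qquad \mathbb E[\dot\phi(z)\dot\phi(z')]=1-\tau\theta .$$

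At infinite width, an LN divides the forward and backward signals by the standard deviation of its input [1, 5]. This gives the following recursion. Start from $\Sigma_1=\Theta_1=x\cdot y/d+\sigma_b^2$. Write $q_h(x)=\Sigma_h(x,x)$ and $\Sigma_h=\sqrt{q_h(x)q_h(y)}\cos\theta_h$, with $\theta_h\in[0,\pi]$. Let $\varsigma_h=\sqrt{q_h}$ if layer $h$ has an LN, and $\varsigma_h=1$ otherwise. Then
$$\Sigma_{h+1}=\frac{\sqrt{q_h(x)q_h(y)}}{\varsigma_h(x)\varsigma_h(y)}\,\kappa(\theta_h)+\sigma_b^2,\qquad
\Theta_{h+1}=\Sigma_{h+1}+\frac{1-\tau\theta_h}{\varsigma_h(x)\varsigma_h(y)}\,\Theta_h .\tag{2}$$
All our statements about networks concern the kernel $\Theta=\Theta_{L+1}$.

## Appendix B. Auxiliary Results

**Lemma 6.** *Let $\Theta$ be conical.*

*(a) We have $V(x,x+v)=\|v\|_x+R(x,v)$, where on bounded sets*
$$\big|\partial_x^\beta\partial_v^\alpha\|v\|_x\big|\le C_{\alpha\beta}|v|^{1-|\alpha|},\qquad |\partial_x^\beta\partial_v^\alpha R|\le C_{\alpha\beta}|v|^{2-|\alpha|}.$$

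*(b) Suppose the atoms of $\mu$ lie in $\mathcal B$ and are $\rho$-separated, with $\rho\le\operatorname{diam}\mathcal B$. Then every mass satisfies $|\mu_z|\le C\rho^{-1/2}\|\mu\|_\Theta$.*

*Proof.* By (K1) and Taylor's theorem in $r$, we have $V(x,x+r\omega)=rF_1(x,\omega)+r^2F_2(x,r,\omega)$ with $F_1,F_2$ smooth. This gives (a). For (b), pair $\mu$ with a smooth bump of height $1$ and radius $\rho/2$ centred at $z$. Its $H^\nu$ norm is at most $C\rho^{d/2-\nu}=C\rho^{-1/2}$. Now apply (K3). ∎

The next lemma is the core of the lower bound. Let $\|\cdot\|$ be a norm on $\mathbb R^2$ whose unit circle $a(s)$ is smooth and positively curved. Let $n(s)$ be the gradient of the norm at $a(s)$, and define
$$A(s)=(1,a(s)),\qquad B(s)=(1,n(s)),\qquad \Pi(s)=I-\tfrac12A(s)B(s)^\top .$$
Since $B(s)\cdot A(s)=2$, the matrix $\Pi(s)$ is a projection of $\mathbb R^3$.

**Lemma 7.** *Suppose the norm is not Euclidean, and let $\Gamma\in\mathbb R^3\setminus\{0\}$. There are $\lambda\ge3$ and $v,\xi\in\mathbb R^3$, with $|v|=1$, $\xi\cdot v=1$ and $\Gamma\cdot v\ne0$, such that $\lambda v\xi^\top$ is a limit of finite products of matrices $\Pi(s)$.*

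*Proof.* Let $\mathcal S$ be the closure of the set of finite products. It is closed under multiplication.

Write $[\cdot,\cdot]$ for the determinant on $\mathbb R^2$, and parametrise the unit circle so that $[a,a']=1$. Then $n(s)\cdot x=[x,a'(s)]$, and $a''=-ka$ with $k=[a',a'']>0$. By central symmetry, $a(s+\varpi)=-a(s)$, where $\varpi$ is half the period. If $k$ were constant, the curve would be a centred ellipse. Hence $k'$ is not identically zero.

*Step 1: alternating between two directions.* For $a(s)\ne a(t)$, put
$$P=B(s)\cdot A(t),\quad Q=B(t)\cdot A(s),\quad v=B(s)\times B(t),\quad \xi=A(s)\times A(t).$$
Strict convexity gives $P,Q\in[0,2)$, so $D:=\xi\cdot v=4-PQ>0$. Both $\Pi(s)$ and $\Pi(t)$ fix $v$ on the right and $\xi^\top$ on the left. Their product has determinant $0$ and trace $1+PQ/4$. Its eigenvalues are therefore $1$, $PQ/4$ and $0$, and its powers converge to
$$E(s,t)=v\xi^\top/D\in\mathcal S .$$

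*Step 2: transport around a loop.* Consider a piecewise smooth loop in the $(s,t)$-plane on which $a(s)\ne a(t)$. Subdivide it at points numbered $0,\dots,m$, the last equal to the first. With subscripts denoting values at these points,
$$E_m\cdots E_1E_0=\lambda_mE_0,\qquad \lambda_m=\prod_{i=0}^{m-1}\Big(1+\frac{(\xi_{i+1}-\xi_i)\cdot v_i}{D_i}\Big).$$
As the mesh tends to zero, $\lambda_m\to\exp(-\oint\Omega)$, where $\Omega=-v\cdot d\xi/D$. Since $B(s)\cdot A'(s)=0$, expanding the cross products gives
$$\Omega=\frac{PQ_s\,ds+QP_t\,dt}{D},$$
where the subscripts $s,t$ denote partial derivatives.

*Step 3: the curvature.* Differentiating, $d\Omega=\mathcal N D^{-2}\,ds\wedge dt$ with
$$\mathcal N=(QP_{st}-PQ_{st})D+Q^2P_sP_t-P^2Q_sQ_t .$$
Put $\alpha=[a(t),a'(s)]$, $\beta=[a(s),a'(t)]$, $W=[a(s),a(t)]$ and $Z=[a'(s),a'(t)]$. Then $P=1+\alpha$, $Q=1+\beta$, and
$$P_s=k(s)W,\quad P_t=-Z,\quad P_{st}=k(s)\beta,\qquad Q_s=Z,\quad Q_t=-k(t)W,\quad Q_{st}=k(t)\alpha .$$
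Also $a(t)=\alpha a(s)+Wa'(s)$ and $a'(t)=-Za(s)+\beta a'(s)$, so $\alpha\beta+WZ=1$. Substituting, and using $D=3-\alpha-\beta-\alpha\beta$,
$$\begin{aligned}\mathcal N&=k(s)Q\big(\beta D-Q(1-\alpha\beta)\big)-k(t)P\big(\alpha D-P(1-\alpha\beta)\big)\\&=k(t)P(1-\alpha)^2-k(s)Q(1-\beta)^2 .\end{aligned}$$
Now take $t=s+\varpi+r$ with $r$ small. With $k$ and $k'$ evaluated at $s$, the equation $a''=-ka$ gives
$$P=\tfrac12kr^2+\tfrac16k'r^3+O(r^4),\qquad Q=\tfrac12kr^2+\tfrac13k'r^3+O(r^4).$$
Moreover $k(t)=k+k'r+O(r^2)$, and both $(1-\alpha)^2$ and $(1-\beta)^2$ equal $4+O(r^2)$. Therefore
$$\mathcal N=\tfrac43kk'r^3+O(r^4).$$
So $d\Omega$ is nonzero, with constant sign, on some open rectangle where $a(s)\ne a(t)$.

*Step 4: choosing the loop.* Because $k>0$, the vectors $B,B',B''$ are independent, so the values of $B$ on any interval span $\mathbb R^3$. If $\Gamma\cdot(B(s)\times B(t))$ vanished throughout the rectangle, then $\Gamma\times B(s)$ would vanish on an interval, forcing $\Gamma=0$. Hence $\Gamma\cdot v\ne0$ at some point of the rectangle.

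Take a small circle through that point, based there. By Stokes' theorem, one of its orientations has $\oint\Omega<0$. A fine subdivision then gives $\lambda_mE_0\in\mathcal S$ with $\lambda_m>1$. Taking a power of this matrix, and rescaling $v$ and $\xi$, proves the lemma. ∎

The last two lemmas are Sobolev estimates of a standard kind. They are not needed for Theorems 3 and 4. We write $2\mathcal B$ for the concentric ball of twice the radius.

**Lemma 8.** *Let $\Theta$ be conical, let $p\in\mathcal B$, and let $\mu$ be finitely supported in $2\mathcal B$. Then $\|\mu\|_\Theta\le C\|\mu\|_{H^{-\nu}}$. Moreover, there is a vector field $F$ with $\|F\|_{H^\nu}\le C\|\mu\|_{H^{-\nu}}$ such that, for $y\in2\mathcal B$,*
$$\Theta\mu(y)-\Theta\mu(p)=-\sum_z\mu_z\big(\|z-y\|_p-\|z-p\|_p\big)+(y-p)\cdot F(y).\tag{3}$$

*Proof.* Suppose $k(y,v)$ has compact support and satisfies $|\partial_y^\beta\partial_v^\alpha k|\le C_{\alpha\beta}|v|^{j-|\alpha|}$, with $j\in\{1,2\}$. Split its Fourier integral in $v$ smoothly at $|v|=1/|\xi|$, and integrate the outer part by parts. This shows that the transform is a symbol of order $-d-j$. An operator with a symbol of order $m$ maps $H^t$ boundedly to $H^{t-m}$ for every real $t$ [21, Theorem 18.1.13]. Hence
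$$\mu\mapsto\sum_z\mu_z\,k(y,z-y)\quad\text{is bounded from }H^{-\nu}\text{ to }H^{\nu+j-1}.$$
We apply this after inserting cutoffs that do not change values on $2\mathcal B$.

By Lemma 6,
$$\Theta\mu(y)=-\sum_z\mu_z\|z-y\|_y+G(y),\qquad G(y)=\sum_z\mu_z\Big(\tfrac12\Theta(y,y)+\tfrac12\Theta(z,z)-R(y,z-y)\Big).$$
The diagonal of $\Theta$ is smooth, so the case $j=2$ gives $\|G\|_{H^{\nu+1}}\le C\|\mu\|_{H^{-\nu}}$. The case $j=1$ then bounds $\Theta\mu$ in $H^\nu$. Pairing with $\mu$ proves the first claim.

Next write $\|v\|_y=\|v\|_p+(y-p)\cdot k_1(y,v)$, by integrating along the segment from $p$ to $y$. The case $j=1$ applies to $k_1$, uniformly in $p$. Finally,
$$G(y)-G(p)=(y-p)\cdot\int_0^1\nabla G\big(p+t(y-p)\big)\,dt .$$
After a cutoff, the integrand has $H^\nu$ norm at most $C\|\nabla G\|_{H^\nu}$, uniformly in $t$. To see this, split $\nabla G$ at frequency $1/t$. The dilated low part has all derivatives bounded, because $\nu>d/2$. The dilated high part has $H^\nu$ norm at most $Ct^{1/2}\|\nabla G\|_{H^\nu}$. Collecting terms gives (3). ∎

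**Lemma 9.** *Let $\Phi$ be smooth and $0$-homogeneous on $\mathbb R^d\setminus\{0\}$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. Then $TF=\chi\Phi\,(F-F(0))$ defines a bounded operator on $H^\nu$.*

*Proof.* First let $F$ have Fourier support in $|\xi|\le2^{j+1}$, with $j\ge0$ and $\|F\|_2=1$. Then $\|\partial^\alpha F\|_\infty\le C2^{j|\alpha|+jd/2}$. Put $\chi_k=\chi(2^k\cdot)$ and $\varphi_k=\chi_k-\chi_{k+1}$, so that
$$TF=\sum_{k\ge j}\varphi_k\Phi\,(F-F(0))\;-\;F(0)\sum_{0\le k<j}\varphi_k\Phi\;+\;(\chi-\chi_j)\Phi F .$$
The summands are smooth bumps at scale $2^{-k}$. Their heights are $O(2^{j-k+jd/2})$ in the first sum and $O(2^{jd/2})$ in the second. A bump of height one at that scale has $H^t$ norm $O(2^{k(t-d/2)})$. For $t=\nu\pm\frac14$, both sums are therefore $O(2^{jt})$ in $H^t$. So is the last term, whose derivatives of order $l$ are $O(2^{jl})$ in $L^2$.

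For general $F$, let $\Delta_j$ be the Littlewood–Paley projections. The two estimates give
$$2^{i\nu}\|\Delta_iT\Delta_jF\|_2\le C\,2^{-|i-j|/4}\,2^{j\nu}\|\Delta_jF\|_2 .$$
Young's inequality for sequences completes the proof. ∎

## Appendix C. Proof of Proposition 2

**A normalised recursion.** Let $u(x)=(x/\sqrt d,\sigma_b)/\sqrt{q_1(x)}$, and call its last coordinate $u_0$. This map identifies $\overline{\mathbb R}^d$ with a closed hemisphere. Define $\psi_h(x)\in(0,\pi/2)$ by $\sin\psi_h=\sigma_b/\sqrt{q_{h+1}}$.

For $h<h_{\rm LN}$ we have $q_{h+1}=q_1+h\sigma_b^2$, so $\sin\psi_h=u_0/\sqrt{1+hu_0^2}$. For $h\ge h_{\rm LN}$, both $q_{h+1}$ and $\psi_h$ are constant. In either case $\psi_h$ is analytic in $u$, up to and across the equator.

Put $\varrho_h=\cos\psi_h(x)\cos\psi_h(y)$ and $\bar\Theta_h=\Theta_h/\sqrt{q_h(x)q_h(y)}$. Then $\bar\Theta_1=\cos\theta_1=u(x)\cdot u(y)$, and (2) becomes
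$$1-\cos\theta_{h+1}=\varrho_h\big(1-\kappa(\theta_h)\big)+1-\cos\big(\psi_h(x)-\psi_h(y)\big),\tag{4}$$
$$\bar\Theta_{h+1}=\cos\theta_{h+1}+\varrho_h(1-\tau\theta_h)\bar\Theta_h .\tag{5}$$
The kernel $\Theta$ is a constant multiple of $\bar\Theta_{L+1}$. It therefore extends continuously to $\overline{\mathbb R}^d\times\overline{\mathbb R}^d$, is bounded, and is positive on the diagonal.

**Property (K1).** For $0<\theta<\pi$ we have $\kappa(\theta)\ge\cos\theta>-1$ and
$$1-\kappa(\theta)=\int_0^\theta(1-\tau z)\sin z\,dz>0 .$$
If $x\in\overline{\mathbb R}^d$, $y\in\mathbb R^d$ and $x\ne y$, then $u(x)\ne\pm u(y)$, so $0<\theta_1<\pi$. By (4) and the inequality $\cos\theta_{h+1}\ge\varrho_h\kappa(\theta_h)$, every $\theta_h$ lies in $(0,\pi)$. Thus $\Theta$ is real-analytic in $(u(x),u(y))$ near every such pair.

Now put $y=x+r\omega$. Since $u$ is an embedding, $1-\cos\theta_1$ is $r^2$ times a smooth positive function of $(x,r,\omega)$. If this holds for $\theta_h$, then $\theta_h=2\arcsin\sqrt{(1-\cos\theta_h)/2}$ is $r$ times a smooth positive function. Because $(1-\kappa(\theta))/\theta^2$ is smooth and positive on $[0,\pi)$, equation (4) passes the property to $\theta_{h+1}$. Then (5) gives (K1).

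**Property (K2).** Since $1-\kappa(\theta)=\theta^2/2+O(\theta^3)$, equation (4) gives $\theta_h(p,p+rv)=r\sqrt{g_h(v)}+O(r^2)$, for the positive definite quadratic forms
$$g_1(v)=|du_p(v)|^2,\qquad g_{h+1}=\cos^2\psi_h(p)\,g_h+(d\psi_h)_p^2 .\tag{6}$$
By (5), the coefficient of $r$ in $\bar\Theta_h(p,p+rv)$ is a linear function of $v$ minus $N_h(v)$, where
$$N_1=0,\qquad N_{h+1}=\cos^2\psi_h(p)\big(N_h+\tau\bar\Theta_h(p,p)\sqrt{g_h}\big).$$
The limit $\|v\|_p$ is even in $v$, because $V$ is symmetric, so its linear part vanishes. Thus
$$\|v\|_p=\sum_{h=1}^Lc_h(p)\sqrt{g_h(v)},\qquad c_h(p)>0 .$$
The Hessian of each summand at $v\neq0$ is positive semi-definite with kernel $\mathbb Rv$. The same holds for the sum, which proves (K2).

**When the norm is Euclidean.** If $d=1$, $h_{\rm LN}=1$ or $p=0$, then (6) makes all the $g_h$ proportional, and the norm is Euclidean.

Otherwise $L\ge2$ and $(d\psi_1)_p\ne0$. Restrict to a plane on which this differential is nonzero. There $g_1$ and $g_2$ are not proportional. Suppose that $\sum_hc_h\sqrt{g_h}=\sqrt{g_0}$ for a quadratic form $g_0$. Each polynomial $g_h(1,t)$ has one simple root $z_h$ in the upper half-plane, and two forms have the same root exactly when they are proportional. Choose $z\in\{z_1,z_2\}$ with $z\ne z_0$.

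Continue the identity analytically along a loop that encloses $z$ and no other root. This reverses the sign of exactly the terms with $z_h=z$, so their sum must vanish. But these terms are positive for real $t$, a contradiction.

**Property (K3).** Write $\succeq$ for the positive semi-definite order on kernels. The power series of $\arcsin$ has non-negative coefficients, and $\Sigma_h\succeq\sigma_b^2$. Hence
$$1-\tau\theta_h\ \succeq\ \tau(\pi/2-\theta_h)\ \succeq\ \tau\cos\theta_h\ \succeq\ \tau\sigma_b^2/\sqrt{q_h(x)q_h(y)} .$$
By (2) and the Schur product theorem, $\Theta\succeq m(x)m(y)(\pi/2-\theta_1)$ for a smooth positive function $m$. Also
$$\pi/2-\theta_1=\tfrac\pi2\,\mathbb E\big[\operatorname{sgn}(t-\omega\cdot x)\operatorname{sgn}(t-\omega\cdot y)\big],$$
where $\{\omega\cdot x=t\}$ is the zero set of a random first-layer neuron. Here $\omega$ is uniform on $S^{d-1}$, and $t$ is independent with a continuous positive density.

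Let $\tilde\mu=m\mu$ be supported in $|x|\le r_0$, and put $F_\omega(t)=\sum_z\tilde\mu_z\operatorname{sgn}(t-\omega\cdot z)$. Then $F_\omega'$ is twice the projection of $\tilde\mu$ onto the direction $\omega$. Take a cutoff $\chi$ supported in $|t|\le r_0+1$ and equal to $1$ for $|t|\le r_0$. From $F_\omega'=(\chi F_\omega)'-\chi'F_\omega$ we get
$$\int_{\mathbb R}\frac{|\widehat{\tilde\mu}(r\omega)|^2}{1+r^2}\,dr\le C\int_{|t|\le r_0+1}F_\omega(t)^2\,dt .$$
Average over $\omega$ and use $r^{d-1}(1+r^2)^{-\nu}\le(1+r^2)^{-1}$ for $r\ge0$. This gives $\|\tilde\mu\|_{H^{-\nu}}\le C\|\mu\|_\Theta$. Multiplication by a cutoff of $1/m$ is bounded on $H^{-\nu}$, so (K3) follows. ∎

## Appendix D. Proof of Theorem 3

We prove the following statement, which is also used for Theorem 5.

**Proposition 10.** *Let $\Theta$ be conical, and let $p$ be an interior point of $\mathcal B$ at which the tangent norm is non-Euclidean. Let $x^\star\in\overline{\mathbb R}^d\setminus\{p\}$ satisfy $\Theta(x^\star,p)\ne0$. Then the conclusion of Theorem 3 holds.*

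This implies Theorem 3. By Appendix C, $\Theta(x^\star,\cdot)$ is real-analytic on the connected set $\mathbb R^d\setminus\{x^\star\}$, and it has a positive limit at $x^\star$. It is therefore nonzero at some interior point $p\notin\{0,x^\star\}$ of $\mathcal B$. Proposition 2 shows that $\|\cdot\|_p$ is non-Euclidean.

*Proof of Proposition 10.* By the parallelogram law, $\|\cdot\|_p$ is non-Euclidean on some plane. Identify that plane with $\mathbb R^2$ and use the notation of Lemma 7. Define
$$\tilde\Theta(x,y)=\Theta(x,y)-\frac{\Theta(x,p)\Theta(p,y)}{\Theta(p,p)} .$$
Rearranging gives
$$\tilde\Theta(x,y)=V(x,p)+V(y,p)-V(x,y)-\frac{(\Theta(x,p)-\Theta(p,p))(\Theta(y,p)-\Theta(p,p))}{\Theta(p,p)} .\tag{7}$$

*Step 1: the kernel at the test point.* Let $g$ be half the gradient of $y\mapsto\Theta(y,y)$ at $p$. For $a=a(s)$, Lemma 6 gives $\Theta(p,p+ra)=\Theta(p,p)+r(g\cdot a-1)+O(r^2)$. Together with (K1), this yields
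$$\tilde\Theta(x,p+ra(s))=r\,\Gamma(x)\cdot A(s)+O(r^2),\tag{8}$$
uniformly in $s$ and for $x$ in compact subsets of $\overline{\mathbb R}^d\setminus\{p\}$. The vector $\Gamma(x)\in\mathbb R^3$ is continuous in $x$, and its first coordinate is $\Theta(x,p)/\Theta(p,p)$. In particular $\Gamma(x^\star)\ne0$.

Apply Lemma 7 to $\Gamma(x^\star)$ to obtain $\lambda,v,\xi$. Choose a compact neighbourhood $U$ of $x^\star$, with $p\notin U$, on which $|\Gamma(x)\cdot v|\ge G_0>0$ and $|\Gamma(x)|\le G_1$.

*Step 2: the training set.* The vectors $A(s)$ span $\mathbb R^3$, so we can fix $s_*$ with $\xi\cdot A(s_*)\ne0$. Put
$$K_0=\max\Big\{2,\frac{|A(s_*)|}{|\xi\cdot A(s_*)|}\Big\},\qquad \eta=\min\Big\{\frac1{|\xi|},\frac{G_0}{G_1}\Big\}\le1 .$$
By Lemma 7, some product $T$ of $J\ge1$ matrices $\Pi(s)$ satisfies $\|T-\lambda v\xi^\top\|\le\eta/(2K_0)$. Repeating a factor does not change a product of projections, so $T$ is also a product of any greater length.

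Let $n=N-1>J$ and $s_n=s_*$. Split $\{1,\dots,n-1\}$ into consecutive blocks with lengths in $[J,2J)$. On each block $\{i,\dots,j\}$, choose the parameters so that $\Pi(s_i)\cdots\Pi(s_j)=T$. The inputs are
$$x_0=p,\qquad x_k=p+\varepsilon^ka(s_k)\quad(1\le k\le n),$$
with $y_n=1$ and all other targets zero. We will take $\varepsilon$ small but independent of $n$. Constants in $O(\cdot)$ below depend on neither.

Write $A_k=A(s_k)$ and $B_k=B(s_k)$. We claim that
$$\tilde\Theta(x_j,x_k)=\varepsilon^k\big(B_j\cdot A_k+O(\varepsilon)\big)\qquad(1\le j\le k).\tag{9}$$
The last term of (7) is $O(\varepsilon^{j+k})$, and $V(x_k,p)=\varepsilon^k(1+O(\varepsilon))$. This settles $j=k$. For $j<k$, every $y$ on the segment from $p$ to $x_k$ has $y-x_j=-\varepsilon^j(a(s_j)+O(\varepsilon))$. By Lemma 6(a), the gradient of $V(x_j,\cdot)$ within the plane equals $-n(s_j)+O(\varepsilon)$ on that segment. Hence
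$$V(x_j,p)-V(x_j,x_k)=\varepsilon^k\big(n(s_j)\cdot a(s_k)+O(\varepsilon)\big),$$
which proves (9).

*Step 3: the recursion.* Since $f(p)=0$, we can write $f=\sum_{k=1}^nb_k\varepsilon^{-k}\tilde\Theta(\cdot,x_k)$. Put
$$S_j=\sum_{k\ge j}b_kA_k,\qquad m_j=\sum_{k\ge j}|b_k|,\qquad S_{n+1}=0 .$$
By (9) and the symmetry of $\tilde\Theta$, the condition $f(x_j)=y_j$ gives
$$|y_j-2b_j-B_j\cdot S_{j+1}|\le C\varepsilon m_j+C\sum_{k<j}\varepsilon^{j-k}m_k .\tag{10}$$

We show by induction on $j$ that, for small $\varepsilon$, we have $m_j\le3m_{j+1}$ for all $j<n$. If this holds below $j$, then $m_k\le3^{j-k}m_j$ for $k<j$, so the right side of (10) is at most $C'\varepsilon m_j$. Also $|B_j\cdot S_{j+1}|\le2m_{j+1}$. Thus $m_j\le2m_{j+1}+C'\varepsilon m_j$, which closes the induction when $C'\varepsilon\le1/3$.

The right side of (10) is therefore $O(\varepsilon m_j)$ for every $j\le n$. For $j=n$ this gives $|b_n|\ge1/3$. For $j<n$ it gives
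$$b_j=-\tfrac12B_j\cdot S_{j+1}+O(\varepsilon m_{j+1}),\qquad S_j=\Pi(s_j)S_{j+1}+O(\varepsilon m_{j+1}).$$
For a block $\{i,\dots,j\}$, write $(S,m)=(S_{j+1},m_{j+1})$ and $(S',m')=(S_i,m_i)$. Iterating fewer than $2J$ times gives
$$|S'-TS|\le C_1\varepsilon m,\qquad m'\le m+C_1|S|+C_1\varepsilon m,\tag{11}$$
where $C_1$ depends on $J$ but not on $\varepsilon$ or $n$.

*Step 4: doubling.* Put $K_1=\max\{2C_1K_0,\,1/|\xi\cdot A(s_*)|\}$. Take $\varepsilon$ so small that $C_1\varepsilon\le1/2$ and $C_1K_1\varepsilon\le\eta/2$. With $z=|\xi\cdot S|$, consider the conditions
$$|S|\le K_0z,\qquad m\le K_1z .\tag{12}$$
They hold for $(S_n,m_n)=(b_nA(s_*),|b_n|)$. If they hold on entering a block, then (11) gives
$$S'=\lambda(\xi\cdot S)v+e,\qquad |e|\le\eta z,\qquad m'\le2K_1z .\tag{13}$$
Hence $z':=|\xi\cdot S'|\ge(\lambda-1)z\ge2z$. Since $\lambda\ge3$, we also have $|S'|\le(\lambda+1)z\le2z'$ and $m'\le K_1z'$. So (12) persists, and $z$ at least doubles across every block.

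There are at least $(n-1)/(2J)$ blocks. On entering the outermost one, we therefore have $z\ge c\,2^{N/(2J)}$. For $x\in U$, equations (8) and (13) give
$$|f(x)|\ge|\Gamma(x)\cdot S_1|-C\varepsilon m_1\ge(3G_0-G_1\eta-2CK_1\varepsilon)\,z\ge G_0z ,$$
after one last reduction of $\varepsilon$. Thus $\inf_U|f|\ge e^{cN}$ for large $N$.

Finally, for small $\varepsilon$ the inputs lie in $\mathcal B$ and are $c\varepsilon^n$-separated. Lemma 6(b) gives $\lambda_{\min}\ge c\varepsilon^n/N\ge e^{-CN}$. So $e^{cN}\ge\lambda_{\min}^{-\gamma}$ with $\gamma=c/C$. ∎

## Appendix E. Proof of Theorem 4

Order the inputs so that, for $k\ge2$, the point $x_k$ maximises the distance $\rho_k$ to $\{x_1,\dots,x_{k-1}\}$. The $\rho_k$ are non-increasing, so the first $k$ points are $\rho_k$-separated.

Let $\mu_k$ minimise $\|\cdot\|_\Theta$ among measures on $\{x_1,\dots,x_k\}$ with mass $1$ at $x_k$, and put $v_k=\Theta\mu_k$. Then $v_k$ vanishes at $x_1,\dots,x_{k-1}$, and $v_k(x_k)=\|\mu_k\|_\Theta^2$. Comparison with $\delta_{x_k}-\delta_{x_j}$, for the nearest earlier point $x_j$, gives $\|\mu_k\|_\Theta^2\le C\rho_k$. With Lemma 6(b), we obtain for $k\ge2$
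$$c\rho_k\le v_k(x_k)\le C\rho_k,\qquad |\mu_k(\{x_j\})|\le C\quad\text{for all }j.\tag{14}$$

**Each $v_k$ has a bounded Lipschitz constant on $\mathcal B$.** For $k=1$ this follows from Lemma 6(a). Let $k\ge2$, $\rho=\rho_k$ and $m=d+1$. Fix a unit vector $e$ and a point $y\in\mathcal B\setminus X$. Choose numbers $\beta_0,\dots,\beta_m$ such that $\sum_i\beta_iP(i)=P'(0)$ for all polynomials $P$ of degree at most $m$. Define
$$\mathcal Dg=\rho^{-1}\sum_{i=0}^m\beta_i\,g(y+i\rho e).$$
We have $\sum_i\beta_i=0$ and $|v_k(y')-v_k(y)|\le\|\mu_k\|_\Theta\sqrt{2V(y,y')}$. Hence $|\mathcal Dv_k|\le C$. Moreover,
$$\big|\partial_e\Theta(\cdot,x_j)(y)-\mathcal D\,\Theta(\cdot,x_j)\big|\le C\big(1+|y-x_j|/\rho\big)^{-m}.$$
For $|y-x_j|\le2m\rho$, this follows from Lipschitz continuity. Otherwise it follows from Taylor's theorem, since by Lemma 6(a) the derivatives of order $m+1$ along the segment are $O(|y-x_j|^{-m})$.

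Because $m>d$, these bounds have a bounded sum over any $\rho$-separated set. The mass bound in (14) now gives $|\partial_ev_k(y)|\le C$, as claimed.

**The weights.** Fix a test point $x$, and define
$$g_0=\Theta(\cdot,x),\qquad t_k=\frac{g_{k-1}(x_k)}{v_k(x_k)},\qquad g_k=g_{k-1}-t_kv_k .$$
Then $g_k$ vanishes at $x_1,\dots,x_k$. Let $\ell_k$ be its Lipschitz constant on $\mathcal B$. By (K1), $\ell_0\le C$ uniformly in $x$. The kernel is bounded and its diagonal is bounded below on $\mathcal B$, so $|t_1|\le C$ and $\ell_1\le C$.

For $k\ge2$ we have $|g_{k-1}(x_k)|\le\ell_{k-1}\rho_k$. By (14), $|t_k|\le C\ell_{k-1}$, and therefore $\ell_k\le C\ell_{k-1}$. It follows that $|t_k|\le C^k$.

Since $g_N$ vanishes on $X$, we have $\sum_iw_i(x)\delta_{x_i}=\sum_kt_k\mu_k$. Thus $\sum_i|w_i(x)|\le N^2C^{N+1}\le e^{C'N}$. ∎

## Appendix F. Proof of Theorem 5

**The non-Euclidean case.** The set of $p$ at which the parallelogram law fails is open, so it contains an interior point $p$ of $\mathcal B$. Every $x^\star\ne p$ close enough to $p$ has $\Theta(x^\star,p)>0$. Proposition 10 and Theorem 4 give the two bounds.

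**The Euclidean case.** We show that $|w_i(x)|\le C$ for every $i$ and $x$. We may assume $x\notin X$, since otherwise the weights are $0$ or $1$. Translate so that $x_i=0$. Write $\|\cdot\|$ for the tangent norm there, $\langle\cdot,\cdot\rangle$ for its inner product, and $\hat y=y/\|y\|$.

*Step 1: a positive quadratic form.* Let $K(y,z)=\|y\|+\|z\|-\|y-z\|$. For $y,z\ne0$, put
$$\zeta=\frac{1+\langle\hat y,\hat z\rangle}{2},\qquad \eta=\frac{4\|y\|\|z\|}{(\|y\|+\|z\|)^2}.$$
Both are positive semi-definite kernels with values in $[0,1]$. For $\eta$, this follows from $(r+r')^{-2}=\int_0^\infty te^{-tr}e^{-tr'}dt$. Since $\|y-z\|^2=(\|y\|+\|z\|)^2(1-\zeta\eta)$,
$$\frac{K(y,z)}2\Big(\frac1{\|y\|}+\frac1{\|z\|}\Big)=\frac{2\,(1-\sqrt{1-\zeta\eta}\,)}{\eta}=\zeta+\sum_{l\ge2}c_l\,\zeta^l\eta^{l-1},\qquad c_l>0 .$$
For a finitely supported $\mu$, put $a=\sum_{y\ne0}\mu_y$ and $b=\sum_{y\ne0}\mu_y\hat y$. The Schur product theorem gives
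$$\sum_{y,z\ne0}\mu_y\mu_z\frac{K(y,z)}{\|y\|}\ \ge\ \tfrac12\big(a^2+\|b\|^2\big).\tag{15}$$

*Step 2: the residual.* The function $g=\Theta(\cdot,x)-\sum_jw_j(x)\Theta(\cdot,x_j)$ vanishes on $X$. Put
$$\mu=\mathbf 1_{\{x\in2\mathcal B\}}\,\delta_x-\sum_jw_j(x)\,\delta_{x_j},\qquad I=\sum_{y\ne0}\mu_y\frac{g(y)}{\|y\|}.$$
Interpolation is an orthogonal projection, so $\|\mu\|_\Theta^2\le\Theta(x,x)\le C$. By (K3), $\|\mu\|_{H^{-\nu}}\le C$. In particular, the total mass $M$ of $\mu$ is bounded.

If $x\notin2\mathcal B$, then $I=0$. Otherwise $g(x)=\|\mu\|_\Theta^2\le2V(x,0)\le C\|x\|$. In both cases $I\le C$.

*Step 3: comparison.* On the support of $\mu$, Lemma 8 gives
$$g(y)=\sum_{z\ne0}\mu_zK(y,z)-M\|y\|+y\cdot F(y),\qquad \|F\|_{H^\nu}\le C .$$
When $x\notin2\mathcal B$, the extra term $\Theta(y,x)-\Theta(0,x)$ has been absorbed into $y\cdot F(y)$. This is possible because, by (K1), its derivatives near $\mathcal B$ are bounded uniformly in $x$.

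Substituting into $I$ and using (15),
$$I\ \ge\ \tfrac12\big(a^2+\|b\|^2\big)-Ma+b\cdot F(0)+\sum_{y\ne0}\mu_y\,\hat y\cdot\big(F(y)-F(0)\big).$$
Sobolev embedding gives $|F(0)|\le C$. By Lemma 9, the last sum has absolute value at most $C\|\mu\|_{H^{-\nu}}\|F\|_{H^\nu}\le C$. These constants are uniform over $x_i\in\mathcal B$, because the tangent norm depends smoothly on its base point.

Hence $a^2+\|b\|^2\le C(1+|a|+\|b\|)$, and so $|a|\le C$. Finally $w_i(x)=-\mu_0=a-M$ is bounded. Summing over $i$ gives $\Lambda_N\le CN$. ∎
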